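# A criterion for sign vectors to determine the local minimizers of penalized binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Binary quadratic program; Generalized Fischer–Burmeister function; Double-well penalty; Local minimizer

**Abstract.** We ask when a penalty reformulation of the binary quadratic program has at most one local minimizer for each sign vector. The matrix is normalized to have zero diagonal, and the linear term is arbitrary. For a $C^4$ double-well penalty $V$, we prove that sign vectors determine the strict local minimizers of every instance if and only if $V''''\le 0$ wherever $V''>0$. Otherwise, for some $\delta>0$ and all large $n$, there are instances in $n$ variables with at least $(2+\delta)^n$ strict local minimizers. Among the smoothing functions built from the generalized Fischer–Burmeister function $\phi_p$ and a logarithmic barrier, the bound $2^n$ holds for all instances exactly when $p=2$ and the barrier is absent. In that case a convex program decides whether a given orthant contains a local minimizer. With a sufficiently small positive barrier weight, the same question is NP-hard.

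## 1. Introduction

Our subject is the binary quadratic program (BQP)

$$\min\ x^TQx+c^Tx\quad\text{over}\quad x\in\{-1,1\}^n, \tag{1}$$

with $Q$ real symmetric and $c\in\mathbb R^n$. The diagonal of $Q$ contributes only a constant to (1), so an *instance* will mean a pair $(Q,c)$ in which $Q$ has zero diagonal. Many continuous methods choose a function $V$ on an open interval $I$, compute a local minimizer of

$$F(x)=x^TQx+c^Tx+\sum_{i=1}^nV(x_i),\qquad x\in I^n, \tag{2}$$

and return its sign vector.

Chen, Li and Wu [4], extending the case $p=2$ of Pan, Tan and Jiang [8], build $V$ from the generalized Fischer–Burmeister function $\phi_p(a,b)=\|(a,b)\|_p-(a+b)$, where $p>1$. Their smoothing function is (2) with

$$V_{p,\alpha,\tau}(t)=\alpha v_p(t)-\tau\ln(1-t^2),\qquad v_p(t)=\tfrac12\phi_p(1+t,1-t)^2. \tag{3}$$

Here $\alpha>0$, $\tau>0$ and $I=(-1,1)$. We also admit the pure penalty $\tau=0$, for which $I=\mathbb R$.

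Can two local minimizers of (2) round to the same binary vector? Can (2) even have more local minimizers than (1) has feasible points? Let $M_V(n)$ be the supremum, over all instances in $n$ variables, of the number of strict local minimizers of $F$. We want to know for which $V$ one always has $M_V(n)\le2^n$.

The closest results known to us involve parameters chosen according to the instance. For $p\ge2$ and large $\alpha$, Proposition 3.1 of [4] gives strict convexity on the corner regions $\sqrt{2^{1/3}-1}<|x_i|<1$. Liu, Wang, Xiao and Yu [7, Proposition 2.7] show that a quartic relaxation has exactly $2^n$ local minimizers once its parameter exceeds a threshold depending on $Q$. Banerjee, Mahapatra and Chaudhury [2] minimize over a closed box with a concave penalty, so that all local minimizers are vertices. Under a margin condition they identify these with the one-flip minimizers. For random analog neural networks, Waugh, Marcus and Westervelt [10] find that lowering the gain reduces the expected number of attractors.

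We answer the question for all $C^4$ double wells, with no restriction on the instance (Proposition 4.1). The deciding property is concavity of $V''$ on each well. In the family (3), the bound $2^n$ singles out the original Fischer–Burmeister penalty without barrier (Proposition 4.2). That penalty passes narrowly: $v_2''$ becomes concave at $t=1/2$, just before it becomes positive at the constant $\sqrt{2^{1/3}-1}\approx0.5098$ of [4]. For superquadratic double wells that fail the criterion, recognizing the sign vectors of local minimizers is NP-hard (Proposition 4.3).

Sufficiency adapts an observation used by Ahmadi and Zhang [1] for cubic polynomials, namely that the region where the Hessian is positive semidefinite is convex. Most of the work lies in necessity. There, a single point with $V''>0$ and $V''''>0$ must be turned into more than $2^n$ minimizers.

## 2. Uniqueness in an orthant based on the $\phi_p$ function

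A *nondegenerate minimizer* is a stationary point with positive definite Hessian. For an instance, the diagonal entries of $\nabla^2F(x)$ are $V''(x_i)$. Hence every local minimizer satisfies

$$V''(x_i)\ge0,\qquad i=1,\dots,n. \tag{4}$$

Two lemmas precede the main proposition of this section.

**Lemma 2.1.** *Let $V\in C^2(I)$, let $Q$ be any symmetric matrix, and suppose $V''$ is concave on each of the intervals $J_1,\dots,J_n\subset I$. Put $C=\{x\in J_1\times\dots\times J_n:\nabla^2F(x)\succeq0\}$.*

*(a) The set $C$ is convex, $F$ is convex on $C$, and $C$ contains at most one strict local minimizer of $F$.*

*(b) If $V''$ is strictly concave on each $J_i$, then $F$ is strictly convex on $C$ and has at most one stationary point there.*

**Proof.** For distinct $x,y\in C$ and $0<\lambda<1$,

$$\nabla^2F((1-\lambda)x+\lambda y)=(1-\lambda)\nabla^2F(x)+\lambda\nabla^2F(y)+D,$$

where $D$ is diagonal and nonnegative. This gives both convexity statements in (a). If $x$ and $y$ are stationary, then $F$ is constant on the segment between them, so neither is a strict local minimizer. In case (b), $D_{ii}>0$ whenever $x_i\ne y_i$. Thus $(y-x)^TD(y-x)>0$, and $F$ is strictly convex on the segment. □

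**Lemma 2.2.** *Let $p>1$.*

*(a) The function $v_p$ is even, belongs to $C^2(\mathbb R)$, and is analytic off $\{\pm1\}$. Moreover, $v_p''(0)<0$, $v_p''(1)=1$, and $v_p'(t)\to\pm\infty$ as $t\to\pm\infty$.*

*(b) If $p\ne2$, there is a point $t_0$ with $v_p''(t_0)>0$ and $v_p''''(t_0)>0$. One can take $0<t_0<1$ if $p<2$, and $t_0>1$ if $p>2$.*

*(c) If $p\ge2$, then $\{t\in[0,1]:v_p''(t)\ge0\}$ is an interval $[t_p,1]$ with $t_p>0$, and $v_p''''<0$ on $[t_p,1)$.*

**Proof.** Let $\rho(t)=\|(1+t,1-t)\|_p$. This function is even, convex, unbounded and analytic off $\{\pm1\}$, and $v_p=\frac12(\rho-2)^2$. In particular, $v_p'$ has the stated limits. For $|t|<1$,

$$\rho'=\rho^{1-p}\big[(1+t)^{p-1}-(1-t)^{p-1}\big],\qquad \rho''=4(p-1)(1-t^2)^{p-2}\rho^{1-2p}. \tag{5}$$

Hence $v_p''(0)=(2^{1/p}-2)\rho''(0)<0$.

For small $s$ we have $\rho(1+s)-2=s+|s|^pa(s,|s|^p)$, where $a$ is analytic near $(0,0)$ and $a_0:=a(0,0)=2^{1-p}/p$. Therefore

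$$v_p(1+s)=\tfrac12s^2+a_0s|s|^p+r(s),$$

where $r^{(j)}(s)=o(|s|^{p+1-j})$ for $0\le j\le4$ as $s\to0$, $s\ne0$. It follows that $v_p$ is $C^2$ with $v_p''(1)=1$, and that

$$v_p''''(1+s)=\big[a_0(p+1)p(p-1)(p-2)\operatorname{sgn}s+o(1)\big]|s|^{p-3}.$$

This proves (a) and (b). The computation for (c) is given in Appendix A. □

**Proposition 2.1.** *Let $V=\alpha v_2$ on $\mathbb R$, with any $\alpha>0$. For every instance the following hold.*

*(a) Each local minimizer is nondegenerate, lies in an open orthant, and is the only local minimizer in that orthant. Moreover, $M_V(n)=2^n$.*

*(b) For $\sigma\in\{-1,1\}^n$, the problem*

$$\min\ F(x)\quad\text{s.t.}\quad \nabla^2F(x)\succeq0,\qquad \sigma_ix_i\ge\tfrac12,\quad i=1,\dots,n, \tag{6}$$

*has a convex feasible set, on which $F$ is strictly convex. A local minimizer with sign vector $\sigma$ exists if and only if (6) has a solution with positive definite Hessian. In that case the two points coincide.*

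**Proof.** From $v_2(t)=t^2+3-2\sqrt{2(1+t^2)}$ we get

$$v_2''(t)=2-\frac{2\sqrt2}{(1+t^2)^{3/2}},\qquad v_2''''(t)=\frac{6\sqrt2\,(1-4t^2)}{(1+t^2)^{7/2}}. \tag{7}$$

(a) By (4), a local minimizer satisfies $x_i^2\ge2^{1/3}-1>1/4$. Since $v_2''$ is strictly concave on $(-\infty,-\frac12]$ and on $[\frac12,\infty)$, Lemma 2.1(b) gives uniqueness in the orthant.

Suppose $\nabla^2F(x)u=0$ with $u\ne0$. At $\lambda=0$, the function $\lambda\mapsto F(x+\lambda u)$ has vanishing first and second derivatives, and its fourth derivative is $\alpha\sum_i v_2''''(x_i)u_i^4<0$. This is impossible at a local minimizer. Finally, the instance $Q=0$, $c=0$ has $2^n$ nondegenerate minimizers.

(b) Convexity follows from Lemma 2.1. A local minimizer with sign vector $\sigma$ is feasible and stationary, so it solves (6). Conversely, a solution with positive definite Hessian has $v_2''(x_i)>0$, hence $|x_i|>\frac12$. It is therefore an interior point of the feasible set, and so a local minimizer of $F$. □

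## 3. Construction of instances with many local minimizers

In this section $V\in C^2(I)$. We use two conditions.

**(A)** There is a point $t_0$, near which $V$ is $C^4$, with $V''(t_0)>0$ and $V''''(t_0)>0$.

**(B)** There are points $r_0<s$ in $I$, with $V$ of class $C^3$ near $s$, such that

$$V''(s)>0,\qquad V'''(s)>0,\qquad V'(r_0)<V'(s)+V''(s)(r_0-s).$$

Under (A), a fixed number of variables can have arbitrarily many minimizers when coupled to auxiliary variables with a cubic penalty. Under (B), each auxiliary variable can be replaced by $N$ ordinary variables, and this multiplies the number of minimizers by $(1-o(1))2^N$. Measured against $2^n$, the auxiliary variables therefore cost almost nothing.

We begin with two standard facts.

**Lemma 3.1.**

*(a) Let a $C^2$ function $G$ have $K$ nondegenerate minimizers, and take sufficiently small disjoint closed balls around them. Every function sufficiently $C^2$-close to $G$ on these balls has a nondegenerate minimizer in each ball.*

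*(b) Let $G(a,b)$ be $C^2$, and let $b(a)$ be a $C^1$ family of nondegenerate minimizers of $G(a,\cdot)$. If $a^*$ is a nondegenerate minimizer of $a\mapsto G(a,b(a))$, then $(a^*,b(a^*))$ is a nondegenerate minimizer of $G$.*

**Proof.** (a) On each ball the Hessian stays positive definite, and the boundary values stay above the value at the center. (b) The Hessian of the reduced function is the Schur complement of $\nabla^2_{bb}G$ in $\nabla^2G$. □

Below, $e$ denotes the vector of ones.

**Lemma 3.2.** *Assume (A). There are an integer $m$, an instance with function $F_0$ on $I^m$, a vector $u\in\mathbb R^m$, and a $C^3$ curve $y(h)$, defined near $0$ with $y(0)=t_0e$, such that:*

*(i) $y(h)$ is a nondegenerate minimizer of $F_0(y)-hu^Ty$;*

*(ii) the value $g(h)=F_0(y(h))-hu^Ty(h)$ is an even $C^4$ function with $g''(0)<0$ and $g''''(0)>0$.*

**Proof.** Write $V_j=V^{(j)}(t_0)$. Choose an even $m\ge2$ with $(m+1)V_2V_4>6V_3^2$. Up to an additive constant, let

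$$F_0(y)=\sum_j\big[V(y_j)-V_1y_j\big]+\frac{V_2}2\sum_{i<j}(y_i-t_0)(y_j-t_0).$$

The point $t_0e$ is stationary, with Hessian $H=\frac{V_2}2(\mathrm{Id}+ee^T)\succ0$. Let $w$ have $m/2$ entries $1$ followed by $m/2$ entries $-1$, and put $u=Hw=\frac{V_2}2w$.

The implicit function theorem, applied to $\nabla F_0(y)=hu$, gives (i). Since $g'=-u^Ty$, the function $g$ is $C^4$. It is even because exchanging the two halves of the coordinates preserves $F_0$ and reverses $u$.

Differentiating $\nabla F_0(y(h))=hu$ three times at $h=0$ yields, with componentwise products,

$$y'=w,\qquad Hy''=-V_3e,\qquad Hy'''=-3V_3\,wy''-V_4w.$$

Thus $y''=-2V_3e/(V_2(m+1))$. We obtain $g''(0)=-w^THw<0$ and

$$g''''(0)=-w^THy'''=m\Big(V_4-\frac{6V_3^2}{V_2(m+1)}\Big)>0.\qquad\square$$

In the next lemma it is essential that $m$ does not depend on $K$.

**Lemma 3.3.** *Assume (A), and let $m$ be as in Lemma 3.2. For every $K$ there are an integer $l$ and a polynomial $q(y,\zeta)$ of degree at most two, containing no monomial $y_j^2$, such that*

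$$G(y,\zeta)=\sum_{j=1}^mV(y_j)+\sum_{k=1}^l\zeta_k^3+q(y,\zeta) \tag{8}$$

*has at least $K$ nondegenerate minimizers at which all $\zeta_k$ are positive.*

**Proof.** *Step (1): a function of one variable.* Choose $\eta>0$ with $g''''>0$ on $[0,\eta]$. The function $\omega(h)=-\varepsilon\cos(2\pi(K+1)h/\eta)$ has $K$ nondegenerate minimizers in $(0,\eta)$. Fix $\varepsilon>0$ so small that $(g-\omega)''''>0$ on $[0,\eta]$.

The strictly convex function $(g-\omega)''$ is a uniform limit of its piecewise linear interpolants. Each interpolant is an affine function plus a positive combination of functions $|h-b_k|$. Integrating twice, we approximate $g-\omega$ in $C^2[0,\eta]$ by

$$P(h)+\sum_k2\mu_k|h-b_k|^3,\qquad \deg P\le3,\quad \mu_k>0.$$

Put $R_k(h)=(h-b_k)^2+\theta^2$. As $\theta\downarrow0$, we have $R_k^{3/2}\to|h-b_k|^3$ in $C^2[0,\eta]$, since $(R_k^{3/2})''=6R_k^{1/2}-3\theta^2R_k^{-1/2}$. We can therefore make

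$$W=g-P-\sum_k2\mu_kR_k^{3/2}$$

arbitrarily $C^2$-close to $\omega$. By Lemma 3.1(a), $W$ then has at least $K$ nondegenerate minimizers.

*Step (2): a cubic polynomial.* For $R>0$, the function $z^3-3Rz$ has the nondegenerate minimizer $\sqrt R$, with value $-2R^{3/2}$. Hence eliminating $y$ and the $z_k$ from

$$G_1=F_0(y)-hu^Ty-P(h)+\sum_k\mu_k\big(z_k^3-3R_k(h)z_k\big)$$

leaves $W(h)$. By Lemma 3.1(b), $G_1$ has at least $K$ nondegenerate minimizers.

*Step (3): separating the cubes.* Collect $h$ and the $z_k$ into one vector $z$. Every real cubic form is a sum of cubes of real linear forms. So, for some matrix $L$,

$$G_1(y,z)=\sum_jV(y_j)+\sum_{k=1}^l(Lz)_k^3+q_1(y,z),$$

where $q_1$ has degree at most two and contains no $y_j^2$. By appending pairs of opposite rows, we may assume that $L$ is injective. Let $L^+$ be its Moore–Penrose inverse, and set

$$q(y,\zeta)=q_1(y,L^+\zeta)+\Lambda^2\|\zeta-LL^+\zeta\|^2 .$$

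Use the coordinates $\zeta=Lz+v/\Lambda$, with $v$ orthogonal to the range of $L$. As $\Lambda\to\infty$, the function (8) converges locally in $C^2$ to $G_1(y,z)+\|v\|^2$. For large $\Lambda$ it thus has at least $K$ nondegenerate minimizers.

Finally, translating $\zeta$ preserves the form (8). We may therefore make all $\zeta_k$ positive at $K$ of these points. □

**Lemma 3.4.** *Assume (B). After an arbitrarily small change of $s$, the function*

$$U(t)=V(t)-V'(s)(t-s)-\tfrac12V''(s)(t-s)^2$$

*has a nondegenerate minimizer $r<s$. Moreover, $U'(s)=U''(s)=0$, $U'''(s)>0$ and $V''(s)>0$.*

**Proof.** Let $s$ range over an open interval on which the inequalities in (B) hold. For $t<s$, put $\Delta(t,s)=V'(t)-V'(s)-V''(s)(t-s)$. This function is $C^1$, and $\partial_s\Delta=V'''(s)(s-t)>0$. Its zero set is therefore covered by countably many $C^1$ graphs $s=s(t)$.

By Sard's theorem, almost every $s$ is a regular value of all these functions. For such $s$, every zero of $U'=\Delta(\cdot,s)$ below $s$ is simple. Now $U'(r_0)<0$, while $U'>0$ immediately to the left of $s$. The first zero $r$ after $r_0$ thus satisfies $r<s$ and $U''(r)>0$. The other assertions are immediate. □

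The last lemma removes a nonpositive diagonal. Combining copies of a small example is a familiar way to obtain exponential lower bounds, see [3,5].

**Lemma 3.5.** *Suppose a function $E$ of the form (2) in $n_0$ variables, with all $Q_{ii}\le0$, has $M\ge2$ nondegenerate minimizers in $J^{n_0}$, where $J\subset I$ is an interval. Let $0<\lambda<M^{1/n_0}$. Then for all large $n$, some instance has at least $\lambda^n$ nondegenerate minimizers in $J^n$.*

**Proof.** Put $a_i=\sqrt{-Q_{ii}}$. On the $M^k$ tuples $(x^1,\dots,x^k)$ of these minimizers, the sum $\sum_ja^Tx^j$ takes at most $(k+1)^M$ values. Let $b$ be its most frequent value. The function

$$\sum_{j=1}^kE(x^j)+\Big(\sum_{j=1}^ka^Tx^j-b\Big)^2-b^2$$

has the form (2) with zero diagonal. Each tuple on which the square vanishes is a nondegenerate minimizer, and there are at least $M^k/(k+1)^M$ such tuples.

Take $k=\lfloor n/n_0\rfloor$. Give each remaining variable the uncoupled function $V(t)-V'(t_1)t$, where $t_1\in J$ is a coordinate of one of the $M$ minimizers. Since $V''(t_1)>0$, the count is preserved. □

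**Proposition 3.1.** *Let $V\in C^2(I)$ satisfy (A).*

*(a) For every open interval $J$ with $t_0\in J\subset I$, there is $\delta>0$ such that, for all large $n$, some instance has at least $(1+\delta)^n$ nondegenerate minimizers in $J^n$.*

*(b) If $V$ also satisfies (B), there is $\delta>0$ such that, for all large $n$, some instance has at least $(2+\delta)^n$ nondegenerate minimizers.*

**Proof.** (a) In Lemma 3.2, take a small $h_0>0$ and put $\kappa=-g'(h_0)/h_0>0$. The function $g(h)+\kappa h^2/2$ is stationary at $\pm h_0$, with second derivative $\frac13g''''(0)h_0^2+o(h_0^2)>0$. By Lemma 3.1(b), the points $(y(\pm h_0),\pm h_0)$ are nondegenerate minimizers of

$$F_0(y)-hu^Ty+\frac\kappa2h^2=\Big[F_0(y)-\frac{(u^Ty)^2}{2\kappa}\Big]+\frac\kappa2\Big(h-\frac{u^Ty}\kappa\Big)^2 .$$

The function in square brackets thus has two distinct nondegenerate minimizers $y(\pm h_0)\in J^m$. Its matrix has negative diagonal, so Lemma 3.5 applies.

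(b) Take $G$ from Lemma 3.3 with $K=2^{m+1}$, and take $U,r,s$ from Lemma 3.4. These data stay fixed as $N\to\infty$.

*Step (1): replacing the cubic variables.* Introduce variables $x_{ki}$ for $1\le k\le l$ and $1\le i\le N$, and define

$$\varepsilon=\Big(\frac{12}{NU'''(s)}\Big)^{1/3},\qquad \zeta_k(x)=\frac2{N\varepsilon}\sum_{i=1}^N\Big(x_{ki}-\frac{r+s}2\Big),$$

$$E_N(y,x)=\sum_jV(y_j)+\sum_{k,i}U(x_{ki})+q(y,\zeta(x)).$$

Up to a constant, $E_N$ has the form (2) in $n_0=m+lN$ variables. The diagonal entry belonging to $y_j$ is zero. The one belonging to $x_{ki}$ is $-V''(s)/2+O(N^{-4/3})$, which is negative for large $N$.

*Step (2): minimizers on a subspace.* Choose sets $S_1,\dots,S_l\subset\{1,\dots,N\}$ with

$$\big||S_k|-N/2\big|\le N^{3/5}. \tag{9}$$

Restrict $E_N$ to the affine subspace with coordinates $(y,\xi,v)$ given by

$$x_{ki}=s+\varepsilon\xi_k\quad(i\in S_k),\qquad x_{ki}=r+v_k/\sqrt N\quad(i\notin S_k).$$

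On this subspace,

$$\zeta_k=\frac{2|S_k|}N\,\xi_k+\frac{2(N-|S_k|)}{N^{3/2}\varepsilon}\,v_k+\frac{(2|S_k|-N)(s-r)}{N\varepsilon}.$$

The three coefficients are $1+o(1)$, $O(N^{-1/6})$ and $O(N^{-1/15})$. Taylor's formula also gives, locally in $C^2$,

$$|S_k|\big[U(s+\varepsilon\xi_k)-U(s)\big]\to\xi_k^3,$$

$$(N-|S_k|)\big[U(r+v_k/\sqrt N)-U(r)\big]\to\tfrac14U''(r)v_k^2 .$$

After a constant is subtracted, the restriction therefore converges locally in $C^2$ to $G(y,\xi)+\frac14U''(r)\|v\|^2$. The convergence is uniform over all choices satisfying (9).

By Lemma 3.1(a), for large $N$ each restriction has $K$ nondegenerate minimizers. At these points $v$ is bounded, and the $\xi_k$ lie in a fixed compact subset of $(0,\infty)$.

*Step (3): the remaining directions.* A vector $d$ orthogonal to the subspace has zero $y$-part. Its entries sum to zero over each $S_k$ and over each complement of $S_k$. Thus $\zeta(x)$ is constant in the direction $d$.

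At the points just found, $x_{ki}$ is constant on each of these index sets. It follows that $\nabla E_N^Td=0$, and that $\nabla^2E_N$ acts on $d$ by multiplying $d_{ki}$ by $U''(x_{ki})$. So the orthogonal complement is invariant under the Hessian, with eigenvalues

$$U''(s+\varepsilon\xi_k)=\varepsilon\big(U'''(s)\xi_k+o(1)\big)>0,\qquad U''(r+v_k/\sqrt N)>0.$$

All these points are therefore nondegenerate minimizers of $E_N$ itself.

*Step (4): counting.* Since $r\ne s$, different choices of $(S_1,\dots,S_l)$ give different points when $N$ is large. By Chebyshev's inequality, $(1-o(1))2^{lN}$ choices satisfy (9). Hence $E_N$ has at least

$$2^{m+1}(1-o(1))\,2^{lN}=(2-o(1))\,2^{n_0}$$

nondegenerate minimizers. Fix $N$ for which this exceeds $2^{n_0}$, and apply Lemma 3.5. □

## 4. Classification of penalties and smoothing functions

Call $V\in C^4(I)$ a *double well* if it has the following two properties:

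- $V'$ tends to $-\infty$ at the left end of $I$ and to $+\infty$ at the right end;
- there are $s_-<0<s_+$ in $I$ with $V''<0$ on $(s_-,s_+)$ and $V''>0$ outside $[s_-,s_+]$.

No symmetry is required. We first give a test for condition (B).

**Lemma 4.1.** *Let $V\in C^2(I)$, with $V'\to-\infty$ at the left end of $I$, and let $V$ be $C^3$ near some $[a,b]\subset I$. Then (B) holds if $V''(a)<0<V''(b)$. It also holds if $I$ is bounded and $0<V''(a)<V''(b)$.*

**Proof.** Let $s_0$ be the last point of $[a,b]$ at which $V''=\max\{0,V''(a)\}$. By the mean value theorem, there are points $s>s_0$, arbitrarily close to $s_0$, with $V''(s)>0$ and $V'''(s)>0$.

In the first case $V''(s_0)=0$. Fix $r_0<a$ with $V'(r_0)<V'(s_0)$, and take $s$ close enough to $s_0$. In the second case, fix any such $s$ and take $r_0$ close enough to the left end of $I$. □

**Proposition 4.1.** *For a double well $V$, the following are equivalent.*

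*(a) $V''''(t)\le0$ whenever $V''(t)>0$.*

*(b) In every instance, distinct strict local minimizers have distinct sign vectors.*

*(c) $M_V(n)=2^n$ for every $n$.*

*If these fail, there is $\delta>0$ such that $M_V(n)\ge(2+\delta)^n$ for all large $n$.*

**Proof.** By (4), no coordinate of a local minimizer lies in $(s_-,s_+)$. Under (a), $V''$ is concave on each of the two remaining intervals, so Lemma 2.1(a) gives (b).

Statement (b) gives $M_V(n)\le2^n$. For $V'(s_+)<b<V'(s_-)$, the function $V(t)-bt$ has two nondegenerate minimizers. Thus $Q=0$, $c=-be$ attains the bound, and (c) follows.

If (a) fails, then (A) holds, and (B) holds by Lemma 4.1. Proposition 3.1(b) gives the last assertion. In particular, (c) fails. □

For example, $v_2$ satisfies (a), whereas $(t^2-1)^2$ does not. We now return to the family (3).

**Proposition 4.2.** *Fix $p>1$, $\alpha>0$ and $\tau\ge0$, and let $V=V_{p,\alpha,\tau}$. Each lower bound below holds for some $\delta>0$ and all large $n$.*

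*(a) If $(p,\tau)=(2,0)$, then $M_V(n)=2^n$. In every other case, $M_V(n)\ge(2+\delta)^n$.*

*(b) Let $\tau=0$. If $p\ge2$, then in every instance the local minimizers that lie in $[-1,1]^n$ have distinct sign vectors. If $p<2$, some instance has at least $(1+\delta)^n$ nondegenerate minimizers in $(0,1)^n$.*

*(c) Let $(p,\tau)=(2,0)$, allow $Q$ to have a nonzero diagonal, and put*

$$\eta_*=\frac{8\sqrt{10}}{25}-1\approx0.01193.$$

*If $\max_iQ_{ii}\le\eta_*\alpha$, then distinct local minimizers have distinct sign vectors. For every $\eta>\eta_*$, some $(Q,c)$ with $\max_iQ_{ii}\le\eta\alpha$ has at least $(2+\delta)^n$ nondegenerate minimizers.*

**Proof.** (a) The first assertion is Proposition 2.1(a). In the other cases we verify (A) and (B), and apply Proposition 3.1(b).

Suppose $\tau=0$ and $p\ne2$. Lemma 2.2(b) gives (A). Lemma 4.1, with $a=0$ and $b$ slightly below $1$, gives (B).

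Suppose $\tau>0$. Then $V'\to-\infty$ at $-1$ and $V''\to+\infty$ at $1$, so Lemma 4.1 gives (B). On some interval $(a,1)$, the function $V''$ is positive and unbounded above. It cannot be concave there, which gives (A).

(b) For $p\ge2$, combine (4), Lemma 2.2(c) and Lemma 2.1(b). For $p<2$, combine Lemma 2.2(b) and Proposition 3.1(a).

(c) By (7), $v_2''$ is strictly increasing in $|t|$, and $v_2''(\frac12)=-2\eta_*$. A local minimizer satisfies $\alpha v_2''(x_i)+2Q_{ii}\ge0$. If $Q_{ii}\le\eta_*\alpha$, this forces $|x_i|\ge\frac12$, and Lemma 2.1(b) applies.

Now let $\eta>\eta_*$. We may decrease $\eta$ so that also $\eta<\sqrt2-1$. The function $\tilde V=\alpha(v_2+\eta t^2)$ is then a double well with $\tilde V''(\frac12)>0$. By (7), it satisfies (A) at points slightly below $\frac12$. Apply Lemma 4.1 and Proposition 3.1(b) to $\tilde V$, and move the term $\alpha\eta t^2$ into the diagonal of $Q$. □

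The sharp threshold in (c) depends neither on $n$ nor on the off-diagonal entries of $Q$.

The argument for $\tau>0$ used only smoothness and the behavior of $V$ at $\pm1$. It applies equally to $V'=\operatorname{artanh}$, for which (2) is the energy of Hopfield's analog network [6] with biases and no self-connections. That energy, too, can have at least $(2+\delta)^n$ nondegenerate minimizers.

We finish with the counterpart of the convex program (6).

**Proposition 4.3.** *Fix a double well $V$ that violates condition (a) of Proposition 4.1, and suppose $|V'(t)|/(1+|t|)\to\infty$ at both ends of $I$. Given a rational instance and $\sigma\in\{-1,1\}^n$, it is NP-hard to decide whether $F$ has a local minimizer with sign vector $\sigma$.*

**Proof.** *Step (1): a bound on coordinates.* Suppose the absolute row sums of $Q$, and the entries of $c$ and $\nabla F(x)$, are bounded in absolute value by a constant. Then $|V'(x_i)|\le C(1+\|x\|_\infty)$ for all $i$. Applied to a coordinate of largest modulus, this bounds $\|x\|_\infty$. Hence all $x_i$ lie in a compact subset of $I$ that depends only on the constant. In particular, $\nabla F$ is a proper map.

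*Step (2): a fixed block.* By Lemma 4.1, Proposition 3.1(b) and the pigeonhole principle, some instance has two nondegenerate minimizers in one open orthant $O$. Perturb its matrix to a rational one with zero diagonal. The regular values of the gradient form an open set by properness, and a dense set by Sard's theorem. We may thus also make the linear term rational, in such a way that the Hessian is nonsingular at every stationary point.

Call the resulting function $E$. Its set $\mathcal A$ of local minimizers in $O$ is finite and has at least two elements. We claim:

$(*)$ For every $\rho>0$, all local minimizers in $O$ of a sufficiently small linear perturbation of $E$ lie within distance $\rho$ of $\mathcal A$.

Indeed, by Step (1) these minimizers stay in a compact set. As the perturbation tends to zero, each limit point is stationary for $E$, with positive semidefinite, hence positive definite, Hessian. By (4) it lies in $O$, so it belongs to $\mathcal A$.

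*Step (3): encoding a formula.* Satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences of each variable [9]. Take such a formula, with $k$ variables, and assign a block $y^i$ to variable $i$.

Choose a rational affine function $\ell$, injective on $\mathcal A$, whose two smallest values on $\mathcal A$ are within $1/10$ of $0$ and $1$, respectively. Choose a rational $\theta$ strictly above these two values and strictly below any others. Define affine functions $\lambda_j(y)$ of two kinds:

- for each variable, the function $\theta-\ell(y^i)$;
- for each clause, the sum of the values of its literals minus $\frac12$, where a positive literal has value $\ell(y^i)$ and a negative literal has value $1-\ell(y^i)$.

There is $\gamma>0$, independent of the formula, with the following property. If the formula is satisfiable, some point of $\mathcal A^k$ has all $\lambda_j\ge3\gamma$. If it is not, every point of $\mathcal A^k$ has some $\lambda_j\le-3\gamma$.

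Fix $\rho>0$ so small that moving each block by at most $\rho$ changes every $\lambda_j$ by at most $\gamma$. Require also that the closed $\rho$-ball around each $a\in\mathcal A$ lies in $O$ and in the domain of $E$, with $(y-a)^T\nabla E(y)>0$ on its boundary.

For a small rational $\varepsilon>0$ and a rational $b$ with $|b-V'(s_+)|<\varepsilon\gamma$, put

$$F(y,t)=\sum_iE(y^i)+\sum_j\big[V(t_j)-(b+\varepsilon\lambda_j(y))\,t_j\big].$$

This is a rational instance. We ask for a local minimizer with all $y^i\in O$ and all $t_j>0$. Each block enters at most five of the $\lambda_j$, and each $\lambda_j$ involves at most three blocks. The estimates below are therefore uniform, and $\varepsilon$ and $b$ can be fixed independently of the formula.

*Step (4): correctness.* Suppose such a local minimizer exists. By Step (1), the $t_j$ are uniformly bounded. Each $y^i$ thus locally minimizes an $O(\varepsilon)$ linear perturbation of $E$, and by $(*)$ it is within $\rho$ of $\mathcal A$. By (4), $t_j\ge s_+$, so

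$$b+\varepsilon\lambda_j(y)=V'(t_j)\ge V'(s_+).$$

Hence $\lambda_j(y)>-\gamma$ for all $j$. The nearby point of $\mathcal A^k$ has all $\lambda_j>-2\gamma$, so the formula is satisfiable.

Conversely, let $(a^1,\dots,a^k)\in\mathcal A^k$ have all $\lambda_j\ge3\gamma$. Fix $s'\in I$ with $s'>s_+$, and minimize $F$ over the compact set

$$\|y^i-a^i\|\le\rho,\qquad s_+\le t_j\le s'.$$

On this set the $\lambda_j$ are uniformly bounded and at least $2\gamma$. For small $\varepsilon$, the derivative $\partial F/\partial t_j$ is negative at $t_j=s_+$ and positive at $t_j=s'$. The radial derivative in $y^i$ is positive on each boundary sphere. The minimum is therefore attained at an interior point, which is the required local minimizer. □

For $0<\tau<(\sqrt2-1)\alpha$, the second derivative of $V_{2,\alpha,\tau}$ is negative at $0$ and strictly increasing in $|t|$. This function is thus a double well, and it satisfies (A) by the proof of Proposition 4.2(a). Proposition 4.3 applies to it, so an arbitrarily small barrier makes the question decided by (6) NP-hard.

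All the lower bounds are worst-case statements, with instances that depend on the penalty. We have not estimated $\delta$, and the exact growth rate of $M_V(n)$ when the criterion fails remains open.

## Appendix A

We prove Lemma 2.2(c). Let $p\ge2$ and $0<t<1$, and let $\rho$ be as in (5). Then $1+t\le\rho\le\sqrt{2+2t^2}<2$. Write $q=p-1$, $t=\tanh\theta$ and $T=\tanh(q\theta)$. From (5),

$$\nu:=\frac{\rho'}\rho=\frac T{1+tT},\qquad R:=\frac{\rho\rho''}{\rho'^2}=\frac{q\cosh^2\theta}{\sinh^2(q\theta)}.$$

Put also $\beta=(2-\rho)/\rho>0$.

*Step (1): the set where $v_p''\ge0$.* We have $v_p''=\rho'^2(1-\beta R)$. The function $\beta$ is decreasing. So is $R$, because

$$\frac{d}{d\theta}\ln R=2\tanh\theta-2q\coth(q\theta)<0.$$

Together with Lemma 2.2(a), this shows that the set is an interval $[t_p,1]$ with $t_p>0$. From now on let $t_p\le t<1$, so that $\beta R\le1$.

*Step (2): the bounds $R<4$ and $T>\frac12$.* Suppose $R\ge4$. Then $\beta\le\frac14$, so $\rho\ge\frac85$ and $t^2\ge\frac7{25}$. But $\sinh(q\theta)\ge q\sinh\theta$ gives $R\le1/t^2\le\frac{25}7$, a contradiction.

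Suppose next that $T\le\frac12$, so that $z=q\theta<1$. For $a\ge1$, the logarithmic derivative of $a\cosh^2(z/a)$ with respect to $a$ is

$$\frac1a\Big[1-2\frac za\tanh\frac za\Big]>0.$$

Hence $q\cosh^2\theta\ge\cosh^2z$. This gives $R\ge1/T^2\ge4$, again a contradiction.

*Step (3): the fourth derivative.* Put $k=2p-1$ and $A=2(p-2)t/(1-t^2)\ge0$. By (5), $\rho'''=-L\rho''$ with $L=A+k\nu$. Also $\nu'=(R-1)\nu^2$ and $A'=A(1+t^2)/(t(1-t^2))$. Substituting into $v_p''''=3\rho''^2+4\rho'\rho'''+(\rho-2)\rho''''$ gives

$$\begin{aligned}\frac{v_p''''}{\rho\rho''}&=3R\nu^2-4\nu L-\beta(L^2-L')\\&=\nu^2\big[3R-4k+\beta k(R-1-k)\big]-\beta A^2+\frac{\beta A}t\Big[\frac{1+t^2}{1-t^2}-\nu\Big(\frac{4t}\beta+2kt\Big)\Big].\end{aligned}$$

The first square bracket is negative, since $R<4$ and $k\ge3$. For the second, concavity of $\tanh$ on $[0,\infty)$ gives $qt\ge T>\frac12$. Thus

$$2kt=4qt+2t\ge2+2t,\qquad \nu\ge\frac1{2+t},\qquad \frac1\beta\ge\frac{1+t}{1-t}.$$

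Consequently,

$$\nu\Big(\frac{4t}\beta+2kt\Big)\ge\frac{2(1+t)^2}{(2+t)(1-t)}\ge\frac{1+t}{1-t}\ge\frac{1+t^2}{1-t^2}.$$

The second square bracket is nonpositive, and so $v_p''''(t)<0$. □
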